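# Undecidability and Complexity of Distributed Information in Equational Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial constraint system, the distributed information of a group is the meet of its members' space functions. Known algorithms compute this meet from a listing of a finite lattice. We ask whether it can be computed from the syntax of the constraints. Our constraints are systems of equations in finitely many variables, and each of two agents is given by a finite set of substitutions. For Herbrand equations over a finite signature, the problem is in P if all symbols are constants. Otherwise it is undecidable, even for a fixed pair of epistemic agents. For linear equations it is EXPTIME-complete over every finite field and undecidable over every infinite field. For two-element algebras of finite signature we give a full classification: the problem is in P or is complete for coNP, PSPACE or EXPTIME.

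## 1. Introduction

A group of agents may hold a secret, or a contradiction, that none of its members holds alone. A program meant to guard against this needs a test for what the group can derive. This paper studies when such a test exists and what it costs.

*Context.* In concurrent constraint programming, pieces of partial information form a complete lattice, called a constraint system [3]. An agent is modelled by a join-preserving self-map, called a space function [2]. Guzmán, Knight, Quintero, Ramírez, Rueda and Valencia [1] define the distributed space $\mathbb D$ of a group as the greatest space function below those of its members. The relation $c\sqsupseteq\mathbb D(e)$ says that, given the store $c$, the information $e$ is distributed in the group.

They give a formula for $\mathbb D$ on completely distributive lattices and an algorithm for finite distributive ones. Later algorithms are faster and cover all finite lattices [4, 5]. These algorithms take the lattice, or a set of states, as input. A constraint program supplies only variables and equations. Moreover, the first example in [1], the Herbrand constraint system, is not distributive.

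*This work.* We ask whether $c\sqsupseteq\mathbb D(e)$ can be decided from the text of $c$, of $e$ and of two agents. For the agents we use a simple syntactic source of space functions. Applying a substitution to a system of equations preserves conjunction, and so does applying several substitutions and conjoining the results. In the Herbrand and linear systems, the information of one such agent is computed by unification or Gaussian elimination. We show that the distributed information of two can encode the halting problem.

### Contributions and Organization

Section 2 collects background and Section 3 defines the problem. Section 4 states the following results and proves their upper bounds. The main reductions are in Section 5.

1. For Herbrand equations over a finite signature, the problem is in P if all symbols are constants, and r.e.-complete otherwise. One unary symbol and two fixed epistemic agents suffice (Theorem 1).
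2. For linear equations, it is EXPTIME-complete over finite fields and undecidable over infinite fields, even for agents given by partitions (Theorem 2).
3. For every two-element algebra of finite signature, we determine its complexity (Theorem 3).

## 2. Background

**Definition 1** ([1, 2]). A *constraint system* is a complete lattice $(\mathbf C,\sqsubseteq)$. A *space function* is a self-map that preserves all joins. It is *epistemic* if it is extensive and idempotent. Space functions, ordered pointwise, form a complete lattice. The *distributed space* $\mathbb D$ of $\mathfrak s_1$ and $\mathfrak s_2$ is their meet in that lattice.

Hardness refers to many-one reductions, which run in polynomial time except for the class r.e. We use the following classical facts.

**Proposition 1.**

(a) [6] Halting of deterministic two-counter machines on empty counters is r.e.-complete. There is also a fixed such machine $\mathcal M$ for which the set of configurations $(q,a,b)$ that lead to $(0,0,0)$ is r.e.-complete. Its states are $0,\dots,N-1$, and state $0$ has no instruction.

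(b) [7, 8] Alternating polynomial space equals EXPTIME. Truth of quantified Boolean formulas is PSPACE-complete.

(c) [9] There are seven clones on $\{0,1\}$ containing both constants. They are generated by the constants together with $\emptyset$, $\{\neg\}$, $\{\wedge\}$, $\{\vee\}$, $\{\oplus\}$, $\{\wedge,\vee\}$ or $\{\wedge,\neg\}$.

(d) [10] Fix a signature with at least two ground terms. Unification shows a finite system of equations inconsistent or computes an equivalent *solved form* $u_1=t_1,\dots,u_j=t_j$. Here the $u_i$ are distinct variables that occur on no right-hand side, and the other variables are *parameters*. Adding an equation that does not follow gives an inconsistency or a solved form with fewer parameters. Terms that agree under all ground assignments are identical.

A *solved equation* is an equation $u=t$ in which the variable $u$ does not occur in $t$.

## 3. Equational Constraint Systems

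### 3.1 Constraints and Agents

Let $\mathbf A$ be an algebra whose universe $A$ has at least two elements. Terms may use elements of $A$ as constants. For a finite set $X$ of variables, a *state* is an element of $A^X$. We identify a system of equations with its set of solutions.

**Definition 2.** The constraint system $\mathbf C_X$ consists of the solution sets in $A^X$ of systems of equations, with $c\sqsubseteq d$ iff $d\subseteq c$. The *hull* $\langle Y\rangle$ of $Y\subseteq A^X$ is the smallest solution set containing $Y$.

Thus joins are intersections, and meets are hulls of unions. Below we write comparisons as inclusions.

A *term map* is a map whose coordinates are given by terms. Preimages of constraints under a term map $\gamma$ are constraints, so $\gamma\langle Y\rangle\subseteq\langle\gamma Y\rangle$. Applying this to one block of coordinates at a time gives
$$\langle Y\times Y'\rangle=\langle Y\rangle\times\langle Y'\rangle. \tag{1}$$

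**Example 1.**

- The algebra $\mathbf H$ of ground terms over a finite signature gives the Herbrand constraint system. We write $H$ for its universe.
- For a field $\mathbb F$, let $\mathbf L_{\mathbb F}$ be $\mathbb F$ with addition and scalar multiplications. Its constraints are the affine subspaces and $\emptyset$.
- The constraints of $\mathbf S=(\{0,1\},\wedge)$ are the sets defined by Horn clauses, that is, the sets closed under $\wedge$.

**Definition 3.** An *agent* is a finite nonempty set $\Sigma$ of substitutions, meaning term maps $A^X\to A^X$. Its space function is
$$\mathfrak s_\Sigma(e)=\bigcap_{\sigma\in\Sigma}\sigma^{-1}(e)=\{x: K(x)\subseteq e\},\qquad\text{where } K(x)=\langle\{\sigma x:\sigma\in\Sigma\}\rangle .$$

If the relation $x'\in K(x)$ is reflexive and transitive, then $\mathfrak s_\Sigma$ is epistemic. If it is an equivalence relation, we call the agent *partitional*. In that case $\mathfrak s_\Sigma$ is the restriction to $\mathbf C_X$ of a knowledge operator of an Aumann structure.

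**Definition 4.** The problem $\mathrm{DI}(\mathbf A)$ takes as input $X$, agents $\Sigma_1,\Sigma_2$, and finite systems of equations $c,e$. It asks whether $c\sqsupseteq\mathbb D(e)$, that is, whether $c\subseteq\mathbb D(e)$. Over an infinite field, input coefficients are taken from the prime field.

We write $\mathfrak s_i$ and $K_i$ for the maps associated with $\Sigma_i$.

### 3.2 Tables

Let $T$ assign a set of states to each state, possibly over different variables. The *column* of a constraint $e$ is $\{x:T(x)\subseteq e\}$. We call $T$ a *table* if all its columns are constraints. It suffices to check the columns of single equations.

**Lemma 1.**

1. $\mathbb D$ is monotone and preserves intersections, and $\mathbb D(e)$ is a constraint containing $\mathfrak s_1(e)\cup\mathfrak s_2(e)$. In particular, $x\in\mathbb D(K_1(x)\cap K_2(x))$.
2. If $T$ is a table with $T(x)\subseteq K_1(x)\cap K_2(x)$ for all $x$, then $x\in\mathbb D(e)$ implies $T(x)\subseteq e$.

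*Proof.* Part 1 follows from the definitions. For part 2, let $f(e)$ be the column of $e$. Then $f$ is a space function and $f(e)\supseteq\mathfrak s_i(e)$ for $i=1,2$. Hence $f\sqsubseteq\mathbb D$, which means $\mathbb D(e)\subseteq f(e)$. ∎

**Example 2.** Over $\mathbf L_{\mathbb Q}$, let $\Sigma_i$ consist of the translations by the elements of a finite set $B_i$. Then $\mathfrak s_i$ is erosion by $B_i$. The map $x\mapsto x+(\langle B_1\rangle\cap\langle B_2\rangle)$ is a table, so $\mathbb D$ is erosion by $\langle B_1\rangle\cap\langle B_2\rangle$. This parallels the theorem on dilations in [1].

**Example 3.** Now let the translation depend on the state. On pairs $(p,w)\in\mathbb Q^2$, give both agents the identity. Give agent 1 also $(p,w)\mapsto(p,w+p)$, and agent 2 also $(p,w)\mapsto(p,w+p-1)$.

For the constraint $e$ given by $w=0$, we have $\mathfrak s_1(e)=\{(0,0)\}$ and $\mathfrak s_2(e)=\{(1,0)\}$. So $\mathbb D(e)$ contains the line through these points. It contains $x=(2,0)$, although $K_1(x)\cap K_2(x)\not\subseteq e$.

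Example 3 shows the mechanism behind our lower bounds. Taking hulls carries a fact to new states. There it combines with other facts, whose consequences are carried further.

## 4. Deciding Distributed Information

### 4.1 Upper Bounds

**Proposition 2.** The problem $\mathrm{DI}(\mathbf A)$ is

1. r.e. for $\mathbf H$ and for $\mathbf L_{\mathbb Q}$;
2. in EXPTIME for $\mathbf L_{\mathbb F}$ with $\mathbb F$ finite;
3. in P for a finite algebra with only constants, and for $(\{0,1\},\neg)$;
4. in PSPACE for $\mathbf S$.

*Proof.* (1) These lattices have finite height, decidable order, and computable joins and meets. For $\mathbf H$ this follows from Proposition 1(d). In particular, if a solved equation $u=t$ holds on a consistent solved form, then $t$ is no larger than the term which that form assigns to $u$. So we can compute a meet by listing the solved equations common to two constraints.

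Generate pairs from the pairs $(\mathfrak s_i(e),e)$ by three rules:

- shrink the first component or enlarge the second;
- from $(c,e)$ and $(c',e)$ infer $(\langle c\cup c'\rangle,e)$;
- from $(c,e)$ and $(c,e')$ infer $(c,e\cap e')$.

Every generated pair satisfies $c\subseteq\mathbb D(e)$. By finite height, each $e$ has a largest first component $f(e)$. The map $f$ preserves finite intersections, hence all intersections, and $f(e)\supseteq\mathfrak s_i(e)$. Therefore $f=\mathbb D$.

(2) Keep a constraint $F(E)$ for every equation $E$, initially $\langle\mathfrak s_1(E)\cup\mathfrak s_2(E)\rangle$. Put $T(x)=\bigcap\{E:x\in F(E)\}$. Whenever $T(x)\subseteq E$ and $x\notin F(E)$, replace $F(E)$ by $\langle F(E)\cup\{x\}\rangle$.

Lemma 1(1) gives the invariant $F(E)\subseteq\mathbb D(E)$. On termination, $T$ is a table with columns $F(E)$, and $T(x)\subseteq K_1(x)\cap K_2(x)$. So $F(E)=\mathbb D(E)$ by Lemma 1(2). There are only exponentially many states and equations.

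(3) There are $O(|X|^2)$ equations. Entailment is generated by rules with at most two premises: reflexivity, symmetry, transitivity, negating both sides, and inferring anything from an unsatisfiable equation.

Represent each constraint by the set of equations valid on it, and initialize $F$ as in (2). Whenever $E_1\cap E_2\subseteq E$, replace $F(E)$ by $\langle F(E)\cup(F(E_1)\cap F(E_2))\rangle$. Each $F(E)$ changes $O(|X|^2)$ times, and the argument of (2) applies on termination.

(4) By downward recursion on $x\in\{0,1\}^X$, define
$$T(x)=K_1(x)\cap K_2(x)\cap\bigcap\{\langle T(x')\cup T(x'')\rangle : x',x''>x,\ x'\wedge x''=x\}.$$
Its columns are closed under $\wedge$, so $T$ is a table. Induction with Lemma 1(1) gives $x\in\mathbb D(T(x))$. Hence $\mathbb D(e)$ is the column of $e$.

For constraints $Y,Y'$, the hull of $Y\cup Y'$ consists of $Y$, $Y'$ and the meets of a member of each. So membership in $T(x)$ is decided by a recursion of depth at most $|X|$, using polynomial space at each level. ∎

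### 4.2 Herbrand Equations

**Theorem 1.** *Let $\mathbf H$ be the algebra of ground terms over a finite signature with at least two ground terms.*

1. *If all symbols are constants, then $\mathrm{DI}(\mathbf H)$ is in P.*
2. *Otherwise $\mathrm{DI}(\mathbf H)$ is r.e.-complete. It remains so for one fixed finite set of variables and one fixed pair of epistemic agents.*

The lower bound is proved in Section 5.1. For the fixed agents, every $\mathbb D(e)$ is a finite system of equations, but no algorithm finds that system from $e$.

### 4.3 Linear Equations

**Theorem 2.** *Let $\mathbb F$ be a field.*

1. *If $\mathbb F$ is finite, then $\mathrm{DI}(\mathbf L_{\mathbb F})$ is EXPTIME-complete.*
2. *If $\mathbb F$ is infinite, then $\mathrm{DI}(\mathbf L_{\mathbb F})$ is r.e.-hard. In characteristic $0$ this holds with the variables and agents fixed. For $\mathbb Q$ the problem is r.e.-complete.*

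*The lower bounds hold when both agents are partitional and $c$ is a single state.*

The lower bounds are proved in Section 5.3. By the time hierarchy theorem, part 1 rules out a polynomial-time algorithm unconditionally.

**Remark 1.** On the powerset of an Aumann structure, $\mathbb D$ is ordinary distributed knowledge [1]. At a given state, that is the test $K_1(x)\cap K_2(x)\subseteq e$, which for linear agents takes polynomial time. The hardness in Theorem 2 comes from taking the meet over the lattice of linear constraints.

### 4.4 Two-Element Algebras

**Theorem 3.** *Let $\mathbf A$ be an algebra on $\{0,1\}$ with finitely many operations, and consider the clone that they generate with the constants. Then $\mathrm{DI}(\mathbf A)$ is*

1. *in P if this clone is that of $\emptyset$ or $\{\neg\}$;*
2. *coNP-complete if it is that of $\{\wedge,\vee\}$ or $\{\wedge,\neg\}$;*
3. *PSPACE-complete if it is that of $\{\wedge\}$ or $\{\vee\}$;*
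4. *EXPTIME-complete if it is that of $\{\oplus\}$.*

*These cases are exhaustive, and the lower bounds hold for epistemic agents.*

*Proof.* Exhaustiveness is Proposition 1(c).

In case 2 every clause is expressible as an equation, so every set is a constraint and $K_1\cap K_2$ is a table. By Lemma 1, $c\not\subseteq\mathbb D(e)$ iff $\sigma_1x=\sigma_2x\notin e$ for some $x\in c$ and $\sigma_i\in\Sigma_i$. This is an NP condition. For hardness take identity agents, $e=\emptyset$, and a 3-CNF formula as $c$.

In the other cases the choice of basic operations does not matter. The normal form of a term is found by evaluating it at $|X|+1$ states. Conversely, a balanced conjunction, disjunction or sum has polynomial size over any basis of its clone. So case 1 is Proposition 2(3), and case 4 is Theorem 2(1). In case 3, exchanging $0$ and $1$ if necessary leaves $\mathbf S$. Its upper bound is Proposition 2(4), and its lower bound is proved in Section 5.4. ∎

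### 4.5 Summary of Section 4

| Constraints | Complexity for two agents |
|---|---|
| Herbrand, constants only | in P |
| Arbitrary Boolean constraints | coNP-complete |
| Horn clauses | PSPACE-complete |
| Linear, finite field | EXPTIME-complete |
| Linear, infinite field | undecidable |
| Herbrand, with a function symbol | r.e.-complete |

## 5. Proofs of Section 4

The three reductions share a plan. We choose disjoint sets of variables $P$ and $W$, and specify *axioms* "$e$ on $Y$", with $e\in\mathbf C_W$ and $Y\subseteq A^P$.

The axioms fall into finitely many families. A finite set $\Gamma$ of term maps $A^P\to A^W$ *presents* a family if two conditions hold:

- $\langle\Gamma p\rangle=e$ whenever $p\in Y$ for an axiom "$e$ on $Y$" of the family;
- $\langle\Gamma p\rangle=A^W$ for all other $p$.

Given presentations $\Gamma_1,\dots,\Gamma_m$, the agents act on states $(p,w^1,\dots,w^m)$, with one copy of $W$ for each family. Agent 1 will know the $j$th family about the $j$th copy. Agent 2 will know that the copies agree. We write
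$$[Y,e]=\{(p,w,\dots,w):p\in Y,\ w\in e\},\qquad [e]=[A^P,e].$$
A map $T:A^P\to\mathbf C_W$ *satisfies the axioms* if $T(p)\subseteq e$ for every axiom "$e$ on $Y$" and every $p\in Y$. In that case $T(p)\subseteq\langle\Gamma_jp\rangle$ for all $j$ and $p$.

### 5.1 Proof of Theorem 1

Fix a constant $0$ and a symbol $f$ of positive arity. Put $St=f(t,0,\dots,0)$ and $\underline n=S^n0$.

**Lemma 2.**

1. Let $Y$ be a constraint whose equations do not mention the variable $y$, and let $x\in Y$ have $x(y)\ne0$. Then $Y$ is the hull of $(Y\cap\{y=0\})\cup\{x\}$. In particular, $\langle\{0,S0\}\rangle=H$.
2. Let $Z\ne H^2$ be a constraint on $(u,u')$ containing $(0,t)$ and $(S0,St)$. Then $t=\underline n$ for some $n$, and $Z$ is the constraint $u'=S^nu$.

*Proof.* (1) Parametrizing $Y$ by a solved form, we may assume that $Y$ is the whole space. Suppose a solved equation $u=t$ holds on $\{y=0\}$. Then $u$ is $y$, since otherwise changing $u$ alone would violate it. So $t$ always evaluates to $0$, and the equation fails at $x$.

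(2) The constraint $Z$ is a nonempty conjunction of solved equations. If one of them is $u=C[u']$, then $C[t]=0$ and $C[St]=S0$. This forces $C=u'$ and $t=0$.

If one of them is $u'=C[u]$, then $C[S0]=S\,C[0]$. We show by induction on $C$ that $C=S^nu$ for some $n$. If $C\ne u$, then $C=f(C_1,\dots,C_r)$, and $C_j[S0]=0$ for $j\ge2$. Thus $C=SC_1$ and $C_1[S0]=S\,C_1[0]$, so the induction hypothesis applies. Finally, $t=C[0]=\underline n$ determines $n$. ∎

*The graph.* Following Minsky and Conway [6, 11], code a configuration $(q,a,b)$ of $\mathcal M$ by $N2^a3^b+q$. On $Nz+q$, an instruction multiplies $z$ by $2$ or $3$, or tests divisibility by one of them and divides if possible.

The step function therefore extends to a function $g$ on the natural numbers not divisible by $N$. On each residue class modulo $6N$ it has the form $6Nk+j\mapsto\alpha k+\beta$, with $\alpha\ge2$ and $\beta\ge0$.

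List the resulting pairs of functions $(6Nk+j,\ \alpha k+\beta)$, together with $(2k,2k)$ and $(2k+1,2k+1)$. Denote the pairs by $(\lambda_{r,1},\lambda_{r,2})$ for $3\le r\le M$, where
$$\lambda_{r,i}(k)=\alpha_{r,i}k+\beta_{r,i},\qquad \alpha_{r,i}\ge2,\quad\beta_{r,i}\ge0.$$
Form a graph on $\{1,\dots,M\}\times\mathbb N$ by joining $(r,k)$ to $(i,\lambda_{r,i}(k))$ for $r\ge3$ and $i=1,2$. Let $U$ be the component of $v_0=(1,N)$.

Since $g(N)$ is undefined, the orbit of any $n$ in the domain of $g$ reaches $N$ iff the orbit of $g(n)$ does. Hence $(1,n)\in U$ iff the orbit of $n$ reaches $N$. So $U$ is r.e.-hard.

*Regions.* Let $P$ consist of $y,\tau,\rho,a_1,a_2$ and the variables $z_j$ for $1\le j\le\max\alpha_{r,i}$. Assign a region in $H^P$ to each vertex:
$$
\begin{aligned}
V_{(i,n)}&:\quad \tau=\underline i,\quad a_i=\underline n &&(i=1,2),\\
V_{(r,k)}&:\quad \rho=\underline r,\quad z_j=\underline{jk}\ \text{ for all } j,\quad a_i=\underline{\lambda_{r,i}(k)}\ \text{ for } i=1,2 &&(r\ge3).
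\end{aligned}
$$
No region constrains $y$. Two distinct regions meet iff their vertices are adjacent, and no point lies in three regions.

*Equations.* Let $W$ contain $w_0,\dots,w_M$, and let $E_{(q,k)}$ be the equation $w_q=S^kw_0$.

For each pair $(r,i)$, write $\alpha=\alpha_{r,i}$ and $\beta=\beta_{r,i}$. Take variables $u_1,\dots,u_\alpha$, where $u_1$ is $w_r$, $u_\alpha$ is $w_i$, and the others are new members of $W$ private to $(r,i)$. For the edge between $v=(r,k)$ and $v'=(i,\alpha k+\beta)$, define the *link* $L_{vv'}$ by
$$u_{j+1}=S^ku_j\quad(1\le j\le\alpha-2),\qquad u_\alpha=S^{k+\beta}u_{\alpha-1}.$$
Since $S$ is injective,
$$E_v\cap L_{vv'}=E_{v'}\cap L_{vv'}\neq\emptyset. \tag{2}$$

*Axioms.*

- (A1) $E_v$ on $V_v\cap\{y=0\}$, for every vertex $v$.
- (A2) Each equation of $L_{vv'}$ on $V_v\cap V_{v'}$, for every edge.
- (A3) $E_{v_0}$ on $V_{v_0}$.

These fall into finitely many families of the form
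$$u'=S^nu\quad\text{on}\quad\{p:\ h_j(p)=S^ng_j(p)\text{ for all }j\},\qquad n\in\mathbb N, \tag{3}$$
where $(g_j,h_j)$ is a fixed finite list of pairs of terms and $g_1=0$.

To see this, take $h_1=a_i$ for (A3) and for (A1) at the vertices $(i,n)$. In the other families $n=k+b$ for a fixed $b$, and we take $h_1=S^bz_1$. Once $h_1=\underline n$, a condition $t=\underline d$ with $d$ fixed is equivalent to $S^dh_1=S^nt$. The remaining conditions are $z_{j+1}=S^kz_j$ and $a_i=S^k(S^{\beta_{r,i}}z_{\alpha_{r,i}-1})$. Applying $S^b$ to both sides puts them in the required form.

For a family (3), let $\Gamma$ contain all maps that send $(u,u')$ to some $(g_j,h_j)$ or to $(S0,Sh_1)$, and send every other variable to $0$ or $S0$. By Lemma 2 and (1), $\Gamma$ presents the family.

*Agents.* Let $\Sigma_1$ contain all substitutions that fix $p$ and, for each $j$, either fix $w^j$ or replace it by $\gamma p$ for some $\gamma\in\Gamma_j$. Let $\Sigma_2$ contain the identity and the maps $(p,\bar w)\mapsto(p,d,\dots,d)$ for $d\in\{0,S0\}^W$.

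Both sets are finite monoids, so both space functions are epistemic. The next claim completes the proof of the theorem.

**Claim.** $[V_v,E_v]\subseteq\mathbb D([E_v])$ *if and only if* $v\in U$.

*If.* For an axiom "$e$ on $Y$" of the $j$th family,
$$[Y,e]\subseteq\mathfrak s_1(\{w^j\in e\})\cap\mathfrak s_2([H^W])\subseteq\mathbb D([e]).$$
So (A3) gives the inclusion for $v_0$. Suppose it holds for $v$, and let $v'$ be adjacent to $v$. Choose $p\in V_v\cap V_{v'}$ with $p(y)\ne0$, and $w\in E_v\cap L_{vv'}$.

By (A2) and (2), the state $(p,w,\dots,w)$ belongs to both $[V_{v'},E_{v'}]$ and $\mathbb D([E_{v'}])$. By (A1), the latter also contains $[V_{v'},E_{v'}]\cap\{y=0\}$. Lemma 2(1) now gives the inclusion for $v'$.

*Only if.* Let $T(p)$ be the conjunction of

- all $E_v$ such that $p\in V_v$, and $p(y)=0$ or $v\in U$;
- the link $L_{vv'}$, if $p\in V_v\cap V_{v'}$ for an edge $vv'$.

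This map satisfies the axioms. When a link is present, $E_v$ and $E_{v'}$ are both present or both absent. So $T(p)$ is consistent. In its general solution each variable has the form $S^a\xi$, with one parameter $\xi$ for each connected set of variables.

We first find the column of an equation $u'=S^nu$ between distinct variables of $W$. If the variables are $w_0$ and $w_q$, the column is $\emptyset$, $V_{(q,n)}$ or $V_{(q,n)}\cap\{y=0\}$.

Any other pair is connected only when a link is present, and it occurs in the list $w_0,u_1,\dots,u_\alpha$ for at most one $(r,i)$. The relative heights along that list are
$$0,\ k,\ \dots,\ (\alpha-1)k,\ \alpha k+\beta .$$
The coefficients of $k$ are distinct, so $n$ determines $k$ and hence the edge $vv'$. The column is therefore $\emptyset$, $V_v\cap V_{v'}$ or $V_v\cap V_{v'}\cap\{y=0\}$. In all cases it is a constraint.

Now put $T'(p,\bar w)=[\{p\},T(p)]$. By (1) and Lemma 2(1), $T'(x)\subseteq K_1(x)\cap K_2(x)$. To see that $T'$ is a table, identify the copies of $W$. Inconsistent equations have empty columns, so it suffices to consider a solved equation $u'=t$ over $P\cup W$ with a nonempty column. Substitute the general solution of $T(p)$ and compare the two sides.

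- If $u'\in P$, then $t$ contains no variable of $W$. The column is defined by $u'=t$ itself.
- If $u'\in W$, then $t$ has exactly one occurrence of a variable $u\in W$, say at depth $n$. The equation holds on $\{p\}\times T(p)$ iff $t(p,u)=S^nu$ for all $u\in H$ and $T(p)$ implies $u'=S^nu$. Both conditions define constraints on $p$.

So $T'$ is a table. If $v\notin U$, choose $p\in V_v$ with $p(y)\ne0$. Then $T(p)\not\subseteq E_v$, and Lemma 1(2) excludes every state $(p,\bar w)$ from $\mathbb D([E_v])$. ∎

### 5.2 From Axioms to Linear and Horn Agents

In this subsection $\mathbf A$ is $\mathbf L_{\mathbb F}$ or $\mathbf S$. Write $*$ for $+$ or $\wedge$, respectively, and $o$ for its neutral tuple.

**Lemma 3.** *Let $\Gamma_1,\dots,\Gamma_m$ present a set of axioms, and suppose each contains the constant map $o$. One can construct in polynomial time two epistemic agents, partitional in the linear case, with the following properties. Here $p\vdash e$ means $(p,o,\dots,o)\in\mathbb D([e])$.*

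1. *If "$e$ on $Y$" is an axiom and $p\in Y$, then $p\vdash e$.*
2. *If $p\vdash e$, $p\vdash e'$ and $e\cap e'\subseteq e''$, then $p\vdash e''$.*
3. *Each set $\{p:p\vdash e\}$ is a constraint.*
4. *If a table $T:A^P\to\mathbf C_W$ satisfies the axioms and $o\in T(p)$ for all $p$, then $p\vdash e$ implies $T(p)\subseteq e$.*

*Proof.* For each $j$ and $\gamma\in\Gamma_j$, let $\Sigma_1$ contain the substitution that replaces $w^j$ by $w^j*\gamma p$. For each $d\in\{0,1\}^W$ differing from $o$ in at most one place, let $\Sigma_2$ contain the substitution that replaces every $w^j$ by $w^j*d$. Then
$$K_1(p,\bar w)=\{p\}\times\Big(\bar w*\prod_j\langle\Gamma_jp\rangle\Big),\qquad K_2(p,\bar w)=\{(p,\bar w*(d,\dots,d)):d\in A^W\}.$$
These relations are reflexive and transitive. In the linear case they are also symmetric.

For part 1, the state $(p,o,\dots,o)$ lies in $\mathfrak s_1(\{w^j\in e\})\cap\mathfrak s_2([A^W])$, where $j$ is the family of the axiom. Parts 2 and 3 follow from Lemma 1(1).

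For part 4, put $T'(p,\bar w)=\{(p,\bar w*(d,\dots,d)):d\in T(p)\}$. This is contained in $K_1\cap K_2$, so by Lemma 1(2) it suffices to show that $T'$ is a table.

In the linear case, let $x=\sum a_ix_i$ with $\sum a_i=1$ and all $a_i\ne0$. Let $p$ and $p_i$ be the $P$-components. Since $T$ is a table, $T(p)$ lies in the hull of the linear subspaces $T(p_i)$. Thus each $d\in T(p)$ can be written $\sum a_id_i$ with $d_i\in T(p_i)$. It follows that $T'(x)\subseteq\langle\bigcup_iT'(x_i)\rangle$, so the columns of $T'$ are closed under affine combinations.

For $\mathbf S$ the same argument applies with $x=x_1\wedge x_2$ and $d=d_1\wedge d_2$. ∎

### 5.3 Proof of Theorem 2

A *program* consists of an initial atom $z_0\in\mathbb F^d$, a set $Q\subseteq\mathbb F^l$ defined by equations of degree at most two, and affine maps $\pi_1,\dots,\pi_5:\mathbb F^l\to\mathbb F^d$ with $\pi_1=\pi_2$ and $\pi_3=\pi_4$. Each $t\in Q$ is a rule with premises $\pi_1t,\pi_3t$ and conclusion $\pi_5t$. Let $U$ be the least set containing $z_0$ and closed under the rules.

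Each premise is listed twice so that a rule can be read symmetrically. For $t\in Q$, if any four of $\pi_1t,\dots,\pi_5t$ lie in $U$, then all five do.

**Lemma 4.** *From a program one can compute two partitional agents, and then from any $z\in\mathbb F^d$ a state $x_z$ and a constraint $e_z$, such that $z\in U$ iff $x_z\in\mathbb D(e_z)$. For data over the prime field, the computation takes polynomial time and stays in the prime field.*

*Proof.* Form a hypergraph with vertices $(0,z)$ for $z\in\mathbb F^d$, and $(j,t)$ for $1\le j\le5$ and $t\in\mathbb F^l$. Its edges are
$$\{(0,z_0)\},\qquad\{(0,\pi_jt),(j,t)\}\ \text{ for all } j,t,\qquad\{(1,t),\dots,(5,t)\}\ \text{ for } t\in Q.$$
Put $\bar U=\{(0,z):z\in U\}\cup\{(j,t):\pi_jt\in U\}$. By the observation above, $\bar U$ is the least set of vertices such that no edge has exactly one vertex outside it.

*Regions.* Let $p=(\tau,\zeta,\theta,y)$ range over $\mathbb F^5\times\mathbb F^d\times\mathbb F^l\times\mathbb F$. Define
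$$V_{(0,z)}:\ \ \textstyle\sum_j\tau_j=1,\ \ \zeta=z;\qquad\qquad V_{(j,t)}:\ \ \tau_i=0\text{ for }i\ne j,\ \ \theta=t.$$
Write $V_J=\bigcap_{v\in J}V_v$ and $N(p)=\{v:p\in V_v\}$.

If $\tau=0$, then $N(p)$ consists of the five vertices $(j,\theta)$. If $\tau$ is the $j$th unit vector, then $N(p)=\{(0,\zeta),(j,\theta)\}$. Otherwise $|N(p)|\le1$. Consequently, for distinct vertices $v,v'$ of an edge $h$,
$$V_v\cap V_{v'}=V_h\neq\emptyset,\qquad N(p)=h\ \text{ for all } p\in V_h. \tag{4}$$

*Axioms.* Let $W$ consist of six disjoint blocks of variables, indexed by $j=0,\dots,5$. To a vertex $v=(j,s)$ assign the linear form
$$E_v=w_{j,0}+\sum_{i\ge1}s_iw_{j,i}.$$
The axioms are

- (B1) $E_v=0$ on $V_v\cap\{y=0\}$, for every vertex $v$;
- (B2) $\sum_{v\in h}E_v=0$ on $V_h$, for every edge $h$.

They fall into thirteen families. Each family asserts an equation $\lambda_p=0$ at those $p$ that satisfy a fixed guard. The form $\lambda_p=w_*+\sum_{u\ne w_*}a_u(p)u$ has a fixed variable $w_*$ with coefficient $1$, and its other coefficients are affine in $p$. The guard consists of affine equations, together with $\theta\in Q$ for the five-vertex edges.

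Write $\varepsilon_u$ for the unit vector of $u$. Every guard equation can be written $\lambda_p(\gamma p)=0$ with $\gamma$ affine. For an affine equation $g(p)=0$, take $\gamma p=g(p)\varepsilon_{w_*}$. Write an equation of $Q$ as $g_0(\theta)+\sum_i\theta_ig_i(\theta)=0$ with the $g_i$ affine. For it, take $\gamma p$ equal to $(g_0(\theta),\dots,g_l(\theta))$ in block $1$ and zero elsewhere.

Let $\Gamma$ consist of these maps $\gamma$, the zero map, and the maps $p\mapsto\varepsilon_u-a_u(p)\varepsilon_{w_*}$. The values of the last maps span the hyperplane $\lambda_p=0$. So $\langle\Gamma p\rangle$ is this hyperplane when the guard holds, and the whole space otherwise. Thus $\Gamma$ presents the family, and Lemma 3 supplies the agents.

*Deriving the equations of $\bar U$.* Let $B$ be the set of vertices $v$ such that $p\vdash E_v=0$ for all $p\in V_v$. Suppose that an edge $h$ has $h\setminus\{v\}\subseteq B$ for some $v\in h$. Choose $p\in V_h$ with $y=1$. By (B2), $p\vdash E_v=0$. This point and $V_v\cap\{y=0\}$ have hull $V_v$, so $v\in B$ by (B1) and Lemma 3(3). Hence $\bar U\subseteq B$.

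*A table.* Let $\Lambda(p)$ be the span of

- the forms $E_v$ such that $v\in N(p)$, and $y=0$ or $v\in\bar U$;
- the form $\sum_{v\in N(p)}E_v$, if $N(p)$ is an edge.

Let $T(p)$ be the common zero set of $\Lambda(p)$. It contains $0$ and satisfies the axioms. Inhomogeneous equations have empty columns. The column of a nonzero form $\lambda$ is $\{p:\lambda\in\Lambda(p)\}$.

Suppose this column is nonempty. Then $\lambda=\sum_{v\in J}b_vE_v$, where all $b_v\ne0$ and $J$ has at most one vertex from each block. The coefficients of $\lambda$ determine $J$ and the $b_v$. So the column lies between $V_J\cap\{y=0\}$ and $V_J$.

We claim that if it contains a point $p$ with $y\ne0$, then it equals $V_J$. This is clear if $J\subseteq\bar U$. Otherwise $h=N(p)$ is an edge, and its sum is used with a nonzero coefficient. The forms $E_v$ for $v\in h$ are independent, so
$$\emptyset\ne h\setminus\bar U\subseteq J\subseteq h.$$
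No edge has exactly one vertex outside $\bar U$, so $|J|\ge2$. By (4), $V_J=V_h$ and $N$ is constant there. This proves the claim, and $T$ is a table.

The same argument shows that $E_v\notin\Lambda(p)$ when $v\notin\bar U$ and $y\ne0$. Take $p=((1,0,0,0,0),z,0,1)$. By Lemma 3(4) and the inclusion $\bar U\subseteq B$, we have $p\vdash E_{(0,z)}=0$ iff $z\in U$. ∎

It remains to supply hard programs.

*Finite fields.* Take an alternating polynomial-space machine with binary branching, and an input. Let the atoms be binary codes of configurations, together with a separate initial atom. An accepting configuration follows from the initial atom. An existential configuration follows from either successor, and a universal one from both.

This rule relation has a NAND circuit computable in polynomial time. Let $t$ list the values of its inputs and gates. Define $Q$ by $t_i^2=t_i$, the gate equations $t_k=1-t_it_j$, and the requirement that the output be $1$. The starting configuration belongs to $U$ iff the machine accepts. Proposition 1(b) gives EXPTIME-hardness.

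*Infinite fields.* Any rule relation given by a quantifier-free formula in the language of fields can be effectively turned into a program. Put the formula in conjunctive normal form, and replace each $g\ne0$ by $gs=1$ with a new coordinate $s$. Express disjunctions by products, and give subterms their own coordinates.

In characteristic $0$, the step function of $\mathcal M$ extends to a quantifier-free definable partial function on $\mathbb F^3$. Take $z_0=(0,0,0)$, and let each atom follow from its successor. A configuration belongs to $U$ iff it leads to $(0,0,0)$. This program is fixed, so the agents are fixed.

For an arbitrary infinite field, take a two-counter machine as input. An atom records a control state in binary, an element $g\ne0$, and elements $g^a,g^b$ representing the counters. Two further atoms serve as the initial atom and the goal. From the initial atom derive the starting configuration for every $g\neq0$, and from any halting configuration derive the goal.

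Simulate the machine forwards, allowing an increment $u\mapsto gu$ only when $gu\ne1$. Exponents then stay below the order of $g$, so $u=1$ is a correct zero test. An infinite field has, for every $n$, an element whose order is infinite or exceeds $n$. Hence the goal is derivable iff the machine halts. Together with Proposition 2, this proves Theorem 2. ∎

### 5.4 Proof of the Lower Bound in Theorem 3(3)

*Gates.* Take a prenex quantified Boolean formula with its matrix in negation normal form, and regard its literals as independent variables. We define monotone Boolean functions $G_1,\dots,G_M$ of a set $B$ of literals. Each *gate* $j$ has one of the forms
$$G_j(B)=[\ell\in B],\qquad G_k(B)\wedge G_{k'}(B),\qquad G_k(B)\vee G_{k'}(B),\qquad G_k(B\cup\{\ell\}),$$
with *operands* $k,k'<j$, where $[\ell\in B]$ denotes a truth value. We call the last form an *assignment gate*.

First compute the matrix. Then treat the quantifiers from the inside out. For a quantifier on $u$, combine $G(B\cup\{u\})$ and $G(B\cup\{\neg u\})$ by $\wedge$ or $\vee$. The formula is true iff $G_M(\emptyset)=1$. By inserting copies $G_k\wedge G_k$, we arrange that the operand of an assignment gate is an operand of no other gate.

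*Axioms.* Identify Boolean states with sets of variables. Let $W$ consist of the literals and $g_1,\dots,g_M$, and let $P=\{a_1,\dots,a_M,b_1,\dots,b_M\}$. Put
$$p_j=\{a_j,\dots,a_M\},\qquad p_{j,k}=p_j\cup\{b_k\}\quad\text{for each operand } k \text{ of } j.$$
At $p_{j,k}$ place the axiom $g_k$. At $p_j$ place the following axioms, according to the form of gate $j$:

- $\ell\to g_j$ for a literal;
- $g_k\wedge g_{k'}\to g_j$ for a conjunction;
- $g_k\to g_j$ and $g_{k'}\to g_j$ for a disjunction;
- $\ell$ and $g_k\to g_j$ for an assignment.

To present these axioms, add a variable $\star$ to $W$ and to the body of every clause. Consider a clause with head $h$ placed at $p^0$. Let $\Gamma$ contain all constant states with at most two zeros that satisfy the clause. Their hull is the clause. For each $u\in P$ add one more map, equal to $1$ except as follows:

- if $u\in p^0$, it sets $h:=u$;
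- if $u\notin p^0$, it sets $h:=0$ and $\star:=u$.

At $p^0$ all these values satisfy the clause. At any other $p$, one of them has $h$ as its only zero. Then $\Gamma p$ contains every state with at most one zero, so its hull is everything. Thus $\Gamma$ presents the axiom, and Lemma 3 applies.

The map $e\mapsto\{\star=0\}\cup(\{\star=1\}\times e)$ is an order embedding that preserves binary intersections and hulls of binary unions. We may therefore omit $\star$ from the notation. We show that $p_M\vdash g_M$ iff $G_M(\emptyset)=1$.

*If.* We prove by induction on $j$ that $G_j(B)=1$ implies $p_j\vdash\bigwedge B\to g_j$. For an operand $k$ of $j$, we have $p_j=p_k\cap p_{j,k}$. Every clause with head $g_k$ is derivable at $p_{j,k}$. By Lemma 3(3), any such clause derivable at $p_k$ is also derivable at $p_j$. The axioms at $p_j$ complete the induction.

*Only if.* For $w\subseteq W$, define $\hat G_j(w)$ by the same recursion as $G_j$, except that its value is also $1$ whenever $g_j\in w$. These functions are monotone, and $\hat G_M(\emptyset)=G_M(\emptyset)$. Let $O_j$ consist of $j$ and its operands. Define $T$ as follows.

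- $T(p_{j,k})=\{w:g_k\in w\}$.
- $T(p_j)$ consists of the $w$ such that $\hat G_k(w)=1$ implies $g_k\in w$ for all $k\in O_j$. If $j$ assigns $\ell$, we also require $\ell\in w$.
- At every other point, $T$ is the whole space.

These sets contain $W$, are closed under intersection, and satisfy the axioms.

Given $i$ and $w$, let $w'=w\cup\{\ell\}$ if $i$ assigns $\ell$, and $w'=w$ otherwise. Put
$$c_i(w)=w'\cup\{g_k:k\in O_i,\ \hat G_k(w')=1\}.$$
Induction on $k$, using monotonicity, gives $\hat G_k(c_i(w)\cup B)=\hat G_k(w'\cup B)$ for every set $B$ of literals. Hence $c_i(w)\in T(p_i)$. Moreover,
$$\hat G_k(w)=0\ \Longrightarrow\ g_k\notin c_i(w), \tag{5}$$
unless $i$ is an assignment gate with operand $k$. Indeed, this is immediate if $w'=w$ or $k\notin O_i$. The remaining case is $k=i$, where $\hat G_i(w')=\hat G_i(w)$.

To show that $T$ is a table, we check that $T(p\cap p')\subseteq\langle T(p)\cup T(p')\rangle$. This is trivial if $p$ and $p'$ are comparable, or if either is not one of the listed points. Two cases remain.

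1. The points are $p_{i,k}$ and $p_{j,k'}$ with $k\ne k'$. The hull is everything, since $w=(w\cup\{g_k\})\cap(w\cup\{g_{k'}\})$.
2. The points are $p_i$ and $p_{j,k}$ with $i<j$, so their intersection is $p_j$. Let $w\in T(p_j)$. If $g_k\in w$, then $w\in T(p_{j,k})$. Otherwise $\hat G_k(w)=0$. Since $k$ is an operand of $j\ne i$, the exception to (5) does not arise. So $w=c_i(w)\cap(w\cup\{g_k\})$ lies in the hull.

Finally, if $G_M(\emptyset)=0$, then $c_M(\emptyset)$ lies in $T(p_M)$ and omits $g_M$ by (5). Lemma 3(4) shows that $p_M\vdash g_M$ fails. ∎

## 6. Conclusions and Related Work

For agents given by substitutions, we classified the complexity of distributed information over finite Herbrand signatures and two-element algebras. We also determined the fields over which its linear version is decidable. As a consequence, a constraint language with Herbrand function symbols or rational linear equations cannot offer a terminating exact test for $c\sqsupseteq\mathbb D(e)$ for all pairs of such agents.

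### 6.1 Related Work

*Computing distributed information.* The algorithm of [1] takes $O(mn^3)$ operations for $m$ agents on a distributive lattice with $n$ elements. Quintero et al. [4] give a polynomial algorithm for arbitrary finite lattices. The repeated repair in Proposition 2(2) and (3) follows their idea. Pinzón et al. [5] obtain linear time for two agents on a distributive lattice, and also treat explicitly listed Aumann structures. The decision question proposed as future work in [1] concerns infinite groups under a compactness condition. We know of no earlier undecidability or completeness results for the syntactic problem studied here.

*Tensor products.* Describing join-preserving maps by relations closed in both coordinates is classical; see Shmuely [12]. Lemma 1 and the calculus in Proposition 2(1) are instances of that description. Grätzer and Wehrung [13] show that related closure processes need not stop after finitely many steps. For vector spaces, such relations are the transverse sets of Bienvenu and Lê [14].

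*Other hardness results.* Herrmann, Tsukamoto and Ziegler [15] prove that consistency of lattice equations is undecidable for classes of subspace lattices of unbounded dimension. In characteristic $0$, Theorem 2 concerns a single lattice of finite height. Müller-Olm and Seidl [16] show that affine invariants of programs with equality guards are undecidable. Their question concerns exact sets of reachable states, while our reductions must survive taking hulls at every step. Our Horn reduction reuses subcircuits in the manner of hierarchical circuit evaluation, which Lengauer and Wagner [17] proved PSPACE-complete.

### 6.2 Future Work

We have not minimized the number of variables needed for undecidability. We also leave open whether Theorem 1 holds for partitional agents, and how Theorem 3 extends to larger finite algebras.

## References

[1] M. Guzmán, S. Knight, S. Quintero, S. Ramírez, C. Rueda, F. Valencia. Algebraic structures from concurrent constraint programming calculi for distributed information in multi-agent systems. arXiv:2010.10667, 2020.

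[2] S. Knight, C. Palamidessi, P. Panangaden, F. Valencia. Spatial and epistemic modalities in constraint-based process calculi. CONCUR 2012.

[3] V. Saraswat, M. Rinard, P. Panangaden. Semantic foundations of concurrent constraint programming. POPL 1991.

[4] S. Quintero, S. Ramírez, C. Rueda, F. Valencia. Counting and computing join-endomorphisms in lattices. RAMiCS 2020.

[5] C. Pinzón, S. Quintero, S. Ramírez, F. Valencia. Computing distributed knowledge as the greatest lower bound of knowledge. RAMiCS 2021.

[6] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[7] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[8] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[9] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[10] J.-L. Lassez, M. Maher, K. Marriott. Unification revisited. In *Foundations of Deductive Databases and Logic Programming*, 1988.

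[11] J. H. Conway. Unpredictable iterations. Proc. Number Theory Conference, Boulder, 1972.

[12] Z. Shmuely. The structure of Galois connections. *Pacific J. Math.* 54, 1974.

[13] G. Grätzer, F. Wehrung. The $M_3[D]$ construction and $n$-modularity. *Algebra Universalis* 41, 1999.

[14] P.-Y. Bienvenu, T. H. Lê. A bilinear Bogolyubov theorem. *European J. Combin.* 77, 2019.

[15] C. Herrmann, Y. Tsukamoto, M. Ziegler. On the consistency problem for modular lattices and related structures. arXiv:1607.03315, 2016.

[16] M. Müller-Olm, H. Seidl. A note on Karr's algorithm. ICALP 2004.

[17] T. Lengauer, K. Wagner. The correlation between the complexities of the nonhierarchical and hierarchical versions of graph problems. *J. Comput. Syst. Sci.* 44, 1992.
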